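# The Slowest Start of Discrete Hyper-graph Matching on a Gaussian Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long discrete gradient assignment for order-$m$ hyper-graph matching can run before it is trapped in its $m$-circle. For every fixed $m\ge3$ and a dense Gaussian affinity tensor on $n$ nodes, we prove that with high probability the slowest start needs $\exp(n^{1/3+o(1)})$ iterations. The upper bound holds for any bounded tensor whose entries are all perturbed by Gaussian noise of inverse-polynomial size, so $1/3$ is also the exact smoothed exponent. The lower bound comes from an embedding theorem: on pure noise, the iteration can simulate any prescribed small bipartite threshold network. For graphs ($m=2$) we place the exponent between $1/4$ and $1/3$. The slow starts depend on the tensor, and no lower bound is claimed for the uniform start.

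## 1. Introduction

Hyper-graph matching seeks a correspondence between two feature sets that preserves relations among $m$-tuples of features. *Hyper Discrete Gradient Assignment* (HDGA), proposed by Yan *et al.* [14], never leaves the permutation matrices. It contracts the affinity tensor with the last $m-1$ solutions and passes the result to the Hungarian method. In the absence of ties, its path ends in an $m$-circle. Their adaptive variant HADGA waits for this circle and then modifies the tensor to break it.

The length of this wait is the subject of the present paper. The argument in [14] uses only that there are finitely many permutations, so it allows about $(n!)^{m-1}$ iterations. One might expect that random noise, which is the simplest way to exclude ties, also makes the wait polynomial. This is what happens for single-vertex local search on complete graphs [2].

The expectation fails even when the tensor is nothing but noise. For fixed $m$ we prove the following:

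i) For $m\ge3$, a Gaussian tensor has, with high probability, a start from which HDGA runs for $\exp(\Omega((n\log n)^{1/3}))$ iterations. For $m=2$ we obtain $\exp(\Omega(n^{1/4}))$.

ii) For $m\ge2$, after dense Gaussian perturbation of inverse-polynomial size, every bounded tensor allows only $\exp(O(n^{1/3}\log n))$ iterations from its slowest start, in expectation.

The mechanism for $m\ge3$ is tied to the $m$-circle. Two members of the circle move while the other $m-2$ stay frozen. Choosing the frozen permutations gives about $n\log n$ bits of control over the interaction between the moving ones. A counter with $2^{\Omega(r)}$ states can be built by setting $r^2$ couplings to $r$ bits each, which suggests $r^3\approx n\log n$. The upper bound shows that no other mechanism gives a better exponent.

## 2. Related Work

Discrete matching methods include the integer projected fixed point method [9], HDGA [14], and tensor block coordinate ascent [11]. The first phase of Algorithm 1 in [11] performs the same cyclic update as HDGA, and that paper proves ascent and finite termination. The corresponding alternating algorithm for bilinear assignment is studied in [12]. We know of no earlier superpolynomial lower bound, or subexponential upper bound, for these iterations on random tensors.

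Symmetric threshold networks can have exponentially long transients when their weights are chosen adversarially [7]. Smoothed analysis [13] asks whether such behavior survives noise. For local Max-Cut, the standard proofs combine the rank of a move sequence with a union bound over sequences [5, 2]; see [6] for a general framework. An HDGA step has $n!$ possible outcomes, so that union bound is too expensive here.

The closest lower bound is due to Michel and Scott [10]. They show that 3-FLIP can take $2^{\Omega(\sqrt n)}$ steps on a specially built sparse graph with random weights, by tuning gains with subset sums. The greedy pivot rule avoids their long sequences. Our bound concerns a different algorithm, which always takes the best move, and a dense instance with no designed structure. We borrow the idea of tuning gains, and we use their deterministic Max-Cut instance as the network to be embedded.

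Three other ideas are borrowed. Comparing a random instance with a planted one is *quiet planting* [1, 8]. Revealing all but a few random coordinates is the isolation technique of [3]. Our Lemma 1 is a relative of the rank bounds for polynomials on subsets of the cube in [4].

## 3. Algorithm and Convergence Analysis

### 3.1. Preliminaries and Notations

Let $\mathcal P\subset\{0,1\}^{n^2}$ be the set of vectorized $n\times n$ permutation matrices. A coordinate is called a *match*, and sets of matches are identified with their indicator vectors. For a super-symmetric tensor $\mathbf H$ of order $m$, write
$$\mathbf H(x_1,\dots,x_m)=\mathbf H\otimes_1x_1\cdots\otimes_mx_m .$$
From a start $p_1,\dots,p_{m-1}\in\mathcal P$, HDGA computes
$$p_{t+m}=\arg\max_{p\in\mathcal P}\ \mathbf H(p_{t+1},\dots,p_{t+m-1},p),\qquad t=0,1,\dots\tag{1}$$
A *window* consists of $m-1$ consecutive terms, and a *state* $s_t=(p_{t+1},\dots,p_{t+m})$ consists of $m$. By symmetry, the relaxed score $\mathbf H(s_t)$ never decreases.

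**Definition 1.** *$\tau(\mathbf H)$ is the largest number of distinct windows on a path of (1), over all starts.*

Each window determines the next. Thus $\tau$ counts the iterations until the path closes its circle, and $\tau\le(n!)^{m-1}$.

**Definition 2.** *The Gaussian tensor $\mathbf G$ is $(m!)^{-1/2}$ times the sum of the $m!$ transposes of a tensor with independent $N(0,1)$ entries.*

The entries of $\mathbf G$ are independent up to symmetry, and those with distinct indices are $N(0,1)$. Writing $\operatorname{per}$ for the permanent,
$$\mathbb E\,\mathbf G(x_1,\dots,x_m)\,\mathbf G(y_1,\dots,y_m)=\operatorname{per}(\langle x_i,y_j\rangle)_{i,j}.\tag{2}$$
For any fixed $\mathbf H_0$ and $\sigma>0$, the tensor $\mathbf H_0+\sigma\mathbf G$ almost surely has no ties in (1). Positive scaling, or adding a constant to all entries, does not change (1), so negative entries are harmless.

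HADGA adds multiples of the tensors $\mathbf H^{(2)},\dots,\mathbf H^{(m)}$ of [14]. An entry of $\mathbf H^{(q)}$ is $1$ if its most frequent index occurs exactly $q$ times, and $0$ otherwise.

Throughout, $m\ge2$ is fixed, $n$ is large, and positive constants $c,c_0,C,C_0$ depend only on $m$. "With high probability" means with probability tending to one as $n\to\infty$.

### 3.2. Main Results

**Theorem 1.** *If $m\ge3$, then with high probability*
$$c\,(n\log n)^{1/3}\le\log\tau(\mathbf G)\le C\,n^{1/3}\log n .$$
*If $m=2$, the same holds with $c\,n^{1/4}$ on the left.*

It follows from two results of independent interest, which are proved in the Appendices.

**Theorem 2.** *If $\mathbf H_0$ is super-symmetric with entries in $[-1,1]$ and $\sigma>0$, then*
$$\mathbb E\,\tau(\mathbf H_0+\sigma\mathbf G)\le(1+1/\sigma)\exp(Cn^{1/3}\log n).$$

**Theorem 3.** *Let $r\ge n^{1/5}$ be an integer, with $r\le c_0(n\log n)^{1/3}$ if $m\ge3$ and $r\le n^{1/4}$ if $m=2$. Fix an $r\times r$ integer matrix $T$ with entries of modulus at most $2^r$, and put $\delta=4^{-r}$. With high probability there are sets $F_1,\dots,F_m\subset\mathcal P$, with $F_j=\{b_j\}$ for $j\ge3$, and bijections $\phi_j:\{\pm1\}^r\to F_j$ for $j=1,2$, such that $\mathbf H=\mathbf G$ satisfies:*

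*i) For every $j$, a window containing one member of each $F_i$, $i\ne j$, is followed in (1) by a member of $F_j$.*

*ii) For some number $\gamma$ and all $a,a'\in\{\pm1\}^r$,*
$$\big|\mathbf H(\phi_1(a),\phi_2(a'),b_3,\dots,b_m)-\gamma-\delta\,a^{\top}Ta'\big|<\delta/2 .$$

*The same sets work for every $\mathbf H=\mathbf G+\sum_{q=2}^m\alpha_q\mathbf H^{(q)}$ with $|\alpha_2|\le n^{(3-m)/2}$.*

Thus HDGA, started at $(\phi_2(a'),b_3,\dots,b_m)$, runs the threshold network
$$a\leftarrow\operatorname{sign}(Ta'),\qquad a'\leftarrow\operatorname{sign}(T^{\top}a)\tag{3}$$
for as long as no sign is taken of zero. Indeed, any other choice of $a$ or $a'$ lowers $a^\top Ta'$ by at least $2$.

**Proof of Theorem 1.** The upper bound follows from Theorem 2 with $\mathbf H_0=0$ and Markov's inequality.

For the lower bound we use the following weighted graph from [10]. Its vertices are $v_{0,1},v_{0,8},w_1,w_2$ and $v_{i,j}$ for $1\le i\le k$, $1\le j\le8$. Its edges are:

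- $v_{0,1}v_{0,8}$, $v_{k,1}w_1$ and $w_1w_2$, of weights $7$, $8^{k+1}$ and $2\cdot8^{k+1}$;
- $v_{i,j}v_{i,j+1}$, of weight $(7-2\lfloor j/2\rfloor)8^i$, for $j\le7$;
- edges from $v_{i,2},v_{i,4},v_{i,6}$ to $v_{i-1,1}$, of weights $8^i,-8^i,8^i$;
- edges from $v_{i,3},v_{i,5},v_{i,7}$ to $v_{i-1,8}$, of weights $1,-1,1$.

Theorem 2.1 of [10] gives a cut from which there is exactly one sequence of improving single-vertex flips ending in a local maximum cut, and this sequence has length $\Omega(3^k)$.

The graph is bipartite by the parity of $j$, with $w_1$ even and $w_2$ odd. Each side has $r=4k+2$ vertices, and the weights have modulus at most $2^r$ for $k\ge2$. No signed sum of the weights at a vertex vanishes. At $v_{0,8}$ the weight $7$ dominates, and at every other vertex an odd number of weights have the least $2$-adic valuation.

Let $T$ be minus the weight matrix between the two sides. An update in (3) then flips exactly the improving vertices on one side. Before termination there is exactly one improving vertex in the whole graph, so (3) follows the long sequence. Apply Theorem 3 with $k$ as large as allowed. Every flip after the first strictly raises the relaxed score, so $\tau(\mathbf G)=\Omega(3^k)$. □

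## 4. Discussion

**The adaptive variant.** Algorithm 2 of [14] changes the tensor only after meeting a circle, so the lower bound applies to HADGA from the same start. The implementation in [14] also reacts to a stall of the score. By the last sentence of Theorem 3, the slow path persists while the accumulated $\alpha_2$ is at most $n^{(3-m)/2}$, whatever the other $\alpha_q$ are.

**Smoothed complexity.** Taking $\mathbf H_0=0$ shows that the exponent in Theorem 2 is optimal for $m\ge3$ and any $\sigma\ge n^{-O(1)}$.

**Scope.** As usual in smoothed analysis of local search, the start may depend on the tensor. Theorem 2 also covers the uniform start used in [14], whose window consists of permutations after $m-1$ iterations. The lower bound says nothing about that start. Both bounds concern dense noise, rather than sparse sampled tensors.

## 5. Conclusion and Future Work

For hyper-graphs of any fixed order $m\ge3$, the longest path to the $m$-circle on a Gaussian tensor has length $\exp(n^{1/3+o(1)})$ with high probability. Three questions remain: the exponent for $m=2$, the gap of $(\log n)^{2/3}$ in Theorem 1, and the running time from the uniform start.

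## Appendix A: Proof of Theorem 2

We first describe the idea. We hash permutations to $O(q)$ coordinates and hide only the part of the noise seen by the hash. A step of the path can then be specified with $O(q\log n)$ bits instead of $n\log n$. Lemma 1 shows that $n^q$ steps produce $\Omega(q^2)$ linearly independent hashed states. If the score barely moves, each of them forces a fresh Gaussian variable into a tiny interval.

**Lemma 1.** *Let $C\le q\le n$ and $K=n^q$. Let $x_1,\dots,x_{K+2m}$ be linear forms in $3q$ variables with coefficients in $\{1,\dots,n^2\}$, whose windows are all distinct. Then the polynomials $x_{t+1}\cdots x_{t+m}$ span a space of dimension at least $cq^2$.*

**Proof.** *Two moving factors.* A function on a set of size $B$ is constant or injective on some subset of size at least $\sqrt B$. Apply this successively to $t\mapsto x_{t+i}$ on $\{0,\dots,K-1\}$, for $i=1,\dots,2m-2$. We obtain at least $B_0=K^{4^{-m}}$ times on which each of these maps is constant or injective.

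No $m-1$ consecutive maps are all constant, because windows are distinct. So some $i\le m-1$ and some $i'\in(i,i+m-1]$ give injective maps. Consider the tuples $(x_{t+i},\dots,x_{t+i+m-1})$ at the selected times. Two *marked* positions are injective on this family. For a tuple $s=(y_1,\dots,y_m)$, let $L(s)$ be the span of its forms and $z(s)$ their product.

*A common subspace.* Choose a space of forms $U$, of largest dimension $u$, that lies in $L(s)$ for at least $B=B_0^{2^{-u}}$ tuples. Keep those tuples. Then $B\ge K^{8^{-m}}$, and
$$\text{a space strictly containing }U\text{ lies in }L(s)\text{ for fewer than }\sqrt B\text{ tuples.}\tag{4}$$
At most $n^{2m}$ forms with the allowed coefficients belong to $U$. After discarding at most $2n^{2m}$ tuples, both marked factors always lie outside $U$.

For each $s$, choose a set $I$ of $m$ variables whose coefficients determine a form in $L(s)$. There are $n^{O(1)}$ possibilities for $I$ together with the coefficients of $y_1,\dots,y_m$ on $I$. Keep the most frequent possibility. This leaves a family $Z_0$ with $|Z_0|\ge B^{0.9}$.

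*Splitting.* Suppose $Z_i\subset Z_0$ has size at least $B^{3/4}$. The *pattern* of $s$ at a variable $e$ is its list of coefficients $(y_1(e),\dots,y_m(e))$. At most one tuple has a chosen most frequent pattern at every variable. Hence, for some $e$, at least $(|Z_i|-1)/(3q)$ tuples have another pattern. Let $S_i$ consist of these tuples and let $Z_{i+1}=Z_i\setminus S_i$. Then $|Z_{i+1}|\ge n^{-2m}|Z_i|$.

Fix $s^*=(y_1^*,\dots,y_m^*)\in Z_{i+1}$. By the choice of $I$, some directional derivative
$$\partial=\partial_e-\sum_{f\in I}\lambda_f\partial_f$$
annihilates $L(s^*)$, and therefore $U$. All tuples agree on $I$, so $\partial y_j=y_j(e)-y_j^*(e)$. Thus $\partial z(s)=0$ on $Z_{i+1}$.

For $s\in S_i$, we claim that $\partial z(s)$ is not a polynomial in the forms of $U$. Take coordinates whose first $u$ members span $U$, and grade by degree in the others. Write $z(s)=z_Uz'$, where $z'$ is the product of the $d\ge2$ factors outside $U$. Then $\partial z(s)=z_U\,\partial z'$. The top part of $z'$ is a product of $d$ nonzero linear forms, at least one of which is not annihilated by $\partial$. It is therefore nonconstant on a generic line in the direction $\partial$. Its derivative is nonzero and has degree $d-1\ge1$, which proves the claim.

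Every polynomial has a smallest space of linear forms in which it can be written. For $\partial z(s)$, this space lies in $L(s)$ but not in $U$. By (4), fewer than $\sqrt B$ tuples of $S_i$ share a value of $\partial z(s)$. So $\partial z$ takes at least $B^{1/5}$ values on $S_i$.

Each coefficient of
$$\partial z(s)=\sum_j\big(y_j(e)-y^*_j(e)\big)\prod_{l\ne j}y_l$$
depends on the patterns of $s$ at no more than $m$ variables, so it takes at most $n^{2m^2}$ values. A member of a $\rho$-dimensional space of polynomials is determined by $\rho$ suitable coefficients. The span of $\partial z(S_i)$ therefore has dimension at least $\log B/(10m^2\log n)=\Omega(q)$. Since $\partial$ annihilates $z(Z_{i+1})$,
$$\dim\operatorname{span}z(Z_i)\ge\dim\operatorname{span}z(Z_{i+1})+\Omega(q).$$
We can repeat the splitting $\Omega(q)$ times before the size falls below $B^{3/4}$. □

Put $\mathbf H=\mathbf H_0+\sigma\mathbf G$, $q=\lceil C_0n^{1/3}\rceil$, $K=n^q$ and $\varepsilon=\sigma n^{-9mq}$. A *stretch* is a segment of $K+2m$ terms of a path whose windows are distinct. It is *flat* if the relaxed score rises by at most $\varepsilon$ along it.

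**Lemma 2.** *If $C_0$ is large enough, a flat stretch exists with probability at most $2n^{-mn}$.*

**Proof.** Let $\Phi$ be a $3q\times n^2$ matrix with independent uniform entries in $\{1,\dots,n\}$, independent of $\mathbf G$. Two distinct permutations have the same image with probability at most $n^{-3q}$. So $\Phi$ is injective on the permutations of any given stretch with probability at least $1/2$. It suffices to fix $\Phi$ and bound by $n^{-mn}$ the probability of a flat stretch on which $\Phi$ is injective.

Let $\Pi$ project orthogonally onto the row space of $\Phi$. For a tuple $s=(y_1,\dots,y_m)$, put
$$\zeta(s)=\mathbf G(\Pi y_1,\dots,\Pi y_m),\qquad \mathbf G'(s)=\mathbf G(s)-\zeta(s).$$
By (2), the processes $\zeta$ and $\mathbf G'$ are independent. Let $z(s)$ be the product of the linear forms with coefficient vectors $\Phi y_j$. Then $\zeta(s)$ is a linear function of $z(s)$.

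*Certificates.* Number the states of the stretch $s_0,s_1,\dots$. Let $0=t_0<t_1<\dots<t_R$ be the first times at which $z(s_t)$ leaves the span of its predecessors. By Lemma 1 we can take $R=\lceil cq^2\rceil-1$. A *certificate* lists $s_0$, the times $t_1,\dots,t_R$, and the hashed tuples $\Phi s_{t_1},\dots,\Phi s_{t_R}$. There are at most $n^{mn}(2n^{q+6mq})^R$ certificates.

Fix one. It determines the polynomials $z(s_{t_i})$, and hence the Gaussian variables $\zeta_i=\zeta(s_{t_i})$. Suppose it belongs to a flat stretch. We show that, for $i\ge1$, $\zeta_i$ lies in an interval of length $\varepsilon/\sigma$ determined by $\mathbf G',\zeta_0,\dots,\zeta_{i-1}$.

These data determine $\mathbf H(s)$ whenever $z(s)$ lies in the span of $z(s_{t_0}),\dots,z(s_{t_{i-1}})$. For $0<t<t_i$, the state $s_t$ is the best successor of $s_{t-1}$, and its product lies in this span. So it is also the best among the successors whose product lies in the span. This reconstructs $s_1,\dots,s_{t_i-1}$.

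At time $t_i$, all successors with the prescribed hash have the same value of $\zeta$. Hence $s_{t_i}$ is the best of them for $\mathbf H_0+\sigma\mathbf G'$, and it is determined too. Flatness gives $0\le\mathbf H(s_{t_i})-\mathbf H(s_0)\le\varepsilon$, which is the required interval.

*Probability of a certificate.* Let $\Sigma$ be the covariance matrix of $\zeta_0,\dots,\zeta_R$. Let $\Gamma$ be the matrix obtained from the permanents in (2) using the hashed tuples. It is a Gram matrix of linearly independent symmetric tensors and has integer entries, so $\det\Gamma\ge1$. Since $\Phi=\Phi\Pi$ and $\|\Phi\|\le n^3$, we have $\Gamma\preceq n^{6m}\Sigma$.

Let $\delta_i$ be the conditional standard deviation of $\zeta_i$ given its predecessors. Then
$$\prod_{i=0}^R\delta_i=\sqrt{\det\Sigma}\ge n^{-3m(R+1)},\qquad \delta_0^2\le m!\,n^m .$$
Thus $\prod_{i\ge1}\delta_i\ge n^{-4mR}$, and the certificate occurs with probability at most $(n^{4m}\varepsilon/\sigma)^R$. Summing over certificates gives at most $n^{mn-qR}$. This is at most $n^{-mn}$ for large $C_0$. □

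If there is no flat stretch, every stretch gains more than $\varepsilon$. The total gain along a path is at most $2n^m\|\mathbf H\|_\infty$, and $\mathbb E\|\mathbf H\|_\infty\le1+\sigma n$. Using $\tau\le(n!)^{m-1}$ on the exceptional event,
$$\mathbb E\,\tau(\mathbf H)\le(K+2m)\Big(1+\frac{2n^m(1+\sigma n)}{\varepsilon}\Big)+2\le(1+1/\sigma)\,n^{O(q)} .$$
This proves Theorem 2. □

## Appendix B: Proof of Theorem 3

We plant the required structure in a random location. Planting raises the scores of the chosen matches and almost removes the noise from their couplings. Lemma 4 shows that the resulting tensor is statistically indistinguishable from $\mathbf G$. Lemma 5 shows that the planted structure works.

**Placements.** Put $\ell=2$ if $m\ge3$ and $\ell=r^2$ if $m=2$. In both cases $r^2\ell\le n$ and $r\ell\le n^{3/4}$.

Each *slot* $j\in\{1,\dots,m\}$ has its own partition of $\{1,\dots,n\}$ into intervals. Slot 1 has $r$ *cells* of length $\ell$, slot 2 has $r$ cells of length $2$, and the other slots have no cells. Let $n_j$ be the total length of the cells of slot $j$. Its other $\nu_j=n-n_j$ nodes form $3m$ *long* intervals of nearly equal length.

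Let $D_j$ consist of the matches $(i,\ i'+j\lfloor n/m\rfloor\bmod n)$ with $i,i'$ in the same interval of slot $j$. The sets $D_j$ are disjoint, since $|i-i'|\le n/(3m)$. Each interval contributes a complete bipartite graph to $D_j$.

A *placement* $\omega$ consists of the following independent uniform choices:

- for each cell $i$ of slot $j$, an ordered pair of perfect matchings $c_{ji}^+,c_{ji}^-$ whose union is a single cycle;
- for each long interval, a perfect matching.

Let $A_j$ be the union of the cycles of slot $j$, let $b_j$ be the union of its matchings on long intervals, and let $E_j=A_j\cup b_j$. Let $F_j$ be the set of permutations contained in $E_j$. For $j=1,2$, these are $\phi_j(a)=b_j+\sum_ic_{ji}^{a_i}$.

**The planted law.** The entries of $\mathbf G$ indexed by $D_1\times\dots\times D_m$ are independent standard Gaussians. The *type* of such an entry is the set $J\subset\{1,2\}$ of slots whose index belongs to a cell. Define one subspace for each type:
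$$\begin{aligned}
U_\emptyset&=\textstyle\sum_j b_1\otimes\cdots\otimes b_{j-1}\otimes\mathbb R^{b_j}\otimes b_{j+1}\otimes\cdots\otimes b_m,\\
U_{1}&=\mathbb R^{A_1}\otimes b_2\otimes\cdots\otimes b_m,\\
U_{2}&=b_1\otimes\mathbb R^{A_2}\otimes b_3\otimes\cdots\otimes b_m,\\
U_{12}&=\operatorname{span}\{c_{1i}^\pm\}\otimes\mathbb R^{A_2}\otimes b_3\otimes\cdots\otimes b_m .
\end{aligned}$$
Let $\Pi_J$ be the orthogonal projection onto $U_J$. Put $\eta_\emptyset=1/50$, and $\eta_J=8^{-r}$ for $J\ne\emptyset$. Also put
$$\mu=\sqrt{3.6\log n},\qquad\kappa=\mu n^{-(m-1)/2},\qquad d_{ji}=(c_{ji}^+-c_{ji}^-)/|c_{ji}^+|,$$
where $|\cdot|$ counts matches. Define
$$M=\kappa\,E_1\otimes\cdots\otimes E_m+\delta\sum_{i,i'}T_{ii'}\,d_{1i}\otimes d_{2i'}\otimes\frac{b_3}{n}\otimes\cdots\otimes\frac{b_m}{n}.\tag{5}$$
The part $M_J$ of type $J$ lies in $U_J$. The second term of (5) has norm at most $r2^{-r}$.

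Under the planted law $Q_\omega$, the block $D_1\times\dots\times D_m$ is Gaussian with mean $M$ and covariance $I-\sum_J(1-\eta_J^2)\Pi_J$. Its transposes are determined by symmetry. All other entries are independent of this block and keep their original law. Let $Q$ be the average of $Q_\omega$ over placements.

**Lemma 3.** *Let $\Pi,\Pi'$ be orthogonal projections with $M,M'$ in their respective ranges. Let $0<\eta<1$ and $\theta=1-\eta^2$. Let $L,L'$ be the densities of $N(M,I-\theta\Pi)$ and $N(M',I-\theta\Pi')$ with respect to the standard Gaussian law. Under that law,*
$$\mathbb E\,LL'\le\eta^{-\operatorname{tr}\Pi\Pi'}e^{\Lambda},\qquad\Lambda=\langle M,M'\rangle .$$
*If $\|M\|=\|M'\|>0$ and $\xi=\langle M,M'\rangle/\|M\|^2\ge0$, one may take $\Lambda=\|M\|^2\xi/(1+\theta\xi)$.*

**Proof.** Put $\lambda=\theta/(1-\theta)$. Gaussian integration gives $\mathbb E\,LL'=\det(I-\theta^2\Pi\Pi')^{-1/2}e^{\Lambda_0}$, where
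$$\Lambda_0=\langle M,M'\rangle-\tfrac12\min_Y\big(\|Y\|^2+\lambda\|\Pi(Y+M')\|^2+\lambda\|\Pi'(Y+M)\|^2\big).$$
Each eigenvalue $x$ of $\Pi\Pi'$ lies in $[0,1]$ and satisfies $1-\theta^2x\ge(1-\theta)^x$. This proves the first bound.

For the second, put $y=\langle Y,M+M'\rangle/(2\|M\|)$. By Cauchy–Schwarz, half the expression being minimized is at least
$$\frac{y^2}{1+\xi}+\lambda(y+\xi\|M\|)^2 .$$
Its minimum over $y$ is $\theta\xi^2\|M\|^2/(1+\theta\xi)$. □

**Lemma 4.** *If $c_0$ is small enough, the total variation distance between $Q$ and the law of $\mathbf G$ tends to zero.*

**Proof.** We show that the density of $Q$ has second moment $1+o(1)$. This moment is the average of $\mathbb E\,L_\omega L_{\omega'}$ over two independent placements, where $L_\omega$ is the density of $Q_\omega$. Different types occupy disjoint sets of entries, and these sets do not depend on the placement. We may therefore apply Lemma 3 to each type and multiply. Write
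$$k_j=|b_j\cap b_j'|,\qquad k=\sum_jk_j\le mn,\qquad\rho_j=k_j/\nu_j\le\min(1,2k/n).$$

*Type $\emptyset$.* Here $\|M_\emptyset\|^2\le3.6\,n\log n$ and $\xi=\prod_j\rho_j\le\rho^2$, where $\rho\le(1+o(1))k/(2n)$ is the average of the $\rho_j$. With $\theta=1-1/2500$, we have $\xi/(1+\theta\xi)\le\theta^{-1}\min(\rho/2,\rho^2)$. Hence
$$\Lambda\le0.91\,k\log n\cdot\min(1,k/n).$$
Let $P_j$ project onto the $j$th summand of $U_\emptyset$. These projections commute, so $\Pi_\emptyset\preceq\sum_jP_j$. Moreover,
$$\operatorname{tr}P_jP_j'=k_j\prod_{i\ne j}\rho_i^2,\qquad\operatorname{tr}P_jP_l'\le\rho_j\rho_l\quad(j\ne l).$$
Thus $\operatorname{tr}\Pi_\emptyset\Pi_\emptyset'=O(k^2/n)$.

*Nonempty types that omit a slot.* The omitted slot $j$ contributes a factor $\rho_j^2$ to the trace, so $\operatorname{tr}\Pi_J\Pi_J'\le(2k/n)^2\dim U_J$. Also
$$\sum_{J\ne\emptyset}\dim U_J\,\log(1/\eta_J)=O(r^2\ell+r^3).$$
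This is $O(n)$ for $m=2$ and $O(c_0^3n\log n)$ for $m\ge3$. For small $c_0$, these trace terms and the trace term of type $\emptyset$ add at most $0.01\,k\log n\cdot\min(1,k/n)$ to the exponent. The means add
$$\langle M_J,M_J'\rangle\le\mu^2k\prod_{j\in J}\frac{|A_j|}{n}+o(1)=o(1)(k+1).$$

*Type $\{1,2\}$ when $m=2$.* Let $f$ range over the four overlaps $|c_{1i}^{\pm}\cap c_{1i}'^{\pm}|$ in each of the $r$ cells. The trace is $4r\sum f^2/\ell^2$, and the inner product of the means is $4r\kappa^2\sum f+o(1)$. Since $\ell=r^2$ and $4r\kappa^2\le1/\ell$, the total exponent is at most $10\sum f^2/\ell+o(1)$.

Each $f$ is distributed as the number of fixed points of a uniform permutation of $\ell$ elements. So $f\le\ell$ and $\Pr(f\ge i)\le1/i!$. By Hölder's inequality, one cell contributes at most
$$\mathbb E\,e^{40f^2/\ell}\le1+\frac{40}{\ell}\,\mathbb E\big[f^2e^{40f}\big]=1+O(1/\ell).$$
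The cells are independent of each other and of $k$. Together they contribute $1+O(r/\ell)=1+o(1)$.

*Averaging.* It remains to bound
$$\mathbb E\exp\big(0.92\,k\log n\cdot\min(1,k/n)+o(1)(k+1)\big).$$
The variable $k$ is a sum of $3m^2$ independent fixed-point counts, so $\Pr(k\ge i)\le\mathbb E\binom ki\le(3m^2)^i/i!$.

For $k=i\le n/\log n$, the exponent is at most $2i+1$, and it tends to zero for each fixed $i$. By dominated convergence, this range contributes at most $1+o(1)$. For $i>n/\log n$, we have $\log i!\ge(1-o(1))\,i\log n$, so the remaining range contributes $o(1)$. □

**Lemma 5.** *Under $Q_\omega$, the sets $F_j$ satisfy the conclusions of Theorem 3 with high probability, uniformly in $\omega$.*

**Proof.** Write the planted tensor as its mean plus centered noise $\mathbf Z$. The covariance of $\mathbf Z$ is dominated by that of $\mathbf G$.

*Property ii).* On $\phi_1(a)\otimes\phi_2(a')\otimes b_3\otimes\cdots\otimes b_m$, the mean (5) takes the value $\kappa n^m+\delta a^\top Ta'$. The type-$\emptyset$ part of this tensor product does not depend on $a,a'$. Each other part lies in its $U_J$, so together they carry noise of standard deviation at most $8^{-r}n^{m/2}$. A union bound over the $4^r$ pairs proves ii).

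*Property i).* Fix a slot $j$. For $y=(y_i)_{i\ne j}$ with $y_i\in F_i$, let $h_y(e)$ be the score that the window $y$ gives to the match $e$, divided by $n^{(m-1)/2}$. Up to an error of $r2^{-r}$ per match,
$$h_y=\mu E_j+g+g_y,\qquad g(e)=n^{-(m-1)/2}\,\mathbf Z\big((b_i)_{i\ne j},e\big),$$
where $g_y$ is the rest of the noise. We extend these functions additively to sets of matches. An *arc* is one of the $c_{ji}^\pm$, or a perfect matching of a subpath of a cycle of slot $j$. Three estimates hold with high probability.

(a) *$|g_y(B)|\le C$ for every $y$ and every $B$ that is a single match or an arc.* Indeed,
$$\operatorname{Var}g_y(B)\le\frac{m!\,|B|}{n}\sum_{i\ne j}n_i=O(r\ell/n)=O(1/r),$$
and there are at most $4^rn^{O(1)}$ pairs $(y,B)$.

(b) *$|g(e)|\le0.03\mu$ on $b_j$, and $|g(e)|\le2^{-r}$ on $A_j$.* By the choice of $U_\emptyset,U_1,U_2$, the standard deviations are at most $1/50$ and $8^{-r}$, respectively. A union bound applies.

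(c) *$g(O)\le0.94\mu|O|$ for every set $O=p\setminus E_j$ with $p\in\mathcal P$.* Outside $E_j$, planting does not affect $g$. By (2), it has the law of independent centered Gaussians of variance at most $1$, plus one common Gaussian of variance at most $1/n$ on each $b_i$, $i\ne j$. The common variables are at most $1$ in modulus with high probability.

A set $O$ of size $k$ uses $t$ cell rows and $t$ cell columns, for some $t$, together with the rows and columns of $k-t$ matches of $b_j$. The number of such sets is at most
$$\sum_t\binom n{k-t}\binom{n_j}{t}^2k!\le(n+n_j^2)^k\le(2n^{3/2})^k .$$
For each set, the independent part exceeds $0.93\mu k$ with probability at most $n^{-1.55k}$. Summing over $k\ge1$ proves (c).

Now take $p\notin F_j$, and put $O=p\setminus E_j$ and $k=|O|\ge1$. On each cycle whose nodes avoid $O$, the permutation $p$ is one of the two perfect matchings of that cycle. Choose $x\in F_j$ agreeing with $p$ on all these cycles.

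At most $2k$ cycles remain. Deleting the nodes of $O$ cuts them into at most $2k$ paths, each perfectly matched by $p$. On these cycles, $p$ and $x$ therefore consist of at most $4k$ arcs altogether. Also, $p$ misses at most $k$ matches of $b_j$. Since $p$ has $k$ fewer matches in $E_j$ than $x$, estimates (a)–(c) give
$$h_y(p)-h_y(x)\le-\mu k+0.94\mu k+0.03\mu k+O(k)<0.\tag{6}$$
This proves i).

*The multiplicity tensors.* The members of the window $y$ are pairwise disjoint. Hence $\mathbf H^{(q)}(y,e)=0$ for $q\ge3$. Likewise, $\mathbf H^{(2)}(y,e)$ equals $n^{m-2}$ if $e$ belongs to a member of $y$, and is zero otherwise. These terms vanish for $e\in E_j$, so ii) is unaffected. If $|\alpha_2|\le n^{(3-m)/2}$, they change every other $h_y(e)$ by at most $1$, which is absorbed by the $O(k)$ term in (6). □

By Lemma 5, the required sets exist with high probability under $Q$. By Lemma 4, they exist with high probability for $\mathbf G$. This proves Theorem 3. □

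## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

[2] O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. In *STOC*, 2017.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[4] I. Ben-Eliezer, R. Hod, and S. Lovett. Random low-degree polynomials are hard to approximate. *Computational Complexity*, 2012.

[5] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 2017.

[6] Y. Giannakopoulos, A. Grosz, and T. Melissourgos. On the smoothed complexity of combinatorial local search. arXiv:2211.07547.

[7] E. Goles and S. Martínez. *Neural and Automata Networks*. Kluwer, 1990.

[8] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters*, 2009.

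[9] M. Leordeanu, M. Hebert, and R. Sukthankar. An integer projected fixed point method for graph matching and MAP inference. In *NIPS*, 2009.

[10] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, version of September 2024.

[11] Q. Nguyen, F. Tudisco, A. Gautier, and M. Hein. An efficient multilinear optimization framework for hypergraph matching. arXiv:1511.02667.

[12] V. Sokol, A. Ćustić, A. P. Punnen, and B. Bhattacharya. Bilinear assignment problem: large neighborhoods and experimental analysis of algorithms. arXiv:1707.07057.

[13] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[14] J. Yan, C. Zhang, H. Zha, W. Liu, X. Yang, and S. M. Chu. Discrete hyper-graph matching. In *CVPR*, 2015.
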